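# A Short Convergence Proof of Diffusion Gradient Descent for Smooth Tasks With a Strongly Convex Sum

Claude

*Autonomous unpublished manuscript*

***Abstract*—Diffusion gradient descent (DGD) is the theoretical model behind the multifactorial evolutionary algorithm MFEA-DGD. Liu, Li, Zhang, Liang, and Zhu showed that DGD converges geometrically to a neighborhood of the optimums of several possibly non-convex tasks. Their theorem requires smooth tasks with a strongly convex sum, a suitably connected doubly stochastic transfer matrix, and a small learning rate. This paper gives a short, self-contained proof of that theorem. A compactness argument shows that the DGD map contracts distances from one reference point, at which all tasks hold the same solution. The theorem then follows from a geometric series. The proof needs no preliminary bound on the iterates, no spectral gap, and no separate estimates of their mean and their disagreement. It yields better constants and does not use three of the original hypotheses: Lipschitz Hessians, the scrambling condition, and equal initial values. An independent calculation supplies an explicit admissible learning rate.**

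***Index Terms*—Evolutionary multitasking, diffusion gradient descent, non-convex tasks, convergence analysis.**

## I. INTRODUCTION

Evolutionary multitasking treats several optimization tasks together, so that progress on one can benefit the others. The multifactorial evolutionary algorithm (MFEA) [1] is a standard method of this kind. To explain why such transfer helps, Liu *et al.* [2] designed MFEA-DGD, whose operators imitate diffusion gradient descent (DGD), an iteration derived from diffusion adaptation [3]. Their main result [2, Theorem 1] bounds the error of DGD when the tasks are smooth and only their sum is strongly convex. Its proof is deposited in a separate online file, which we have not seen. According to [2], one of its difficulties is to show beforehand that the error stays bounded.

Closely related iterations have been analyzed in decentralized optimization, as outlined in Table I. Larsson and Michelusi [4] observed that the DGD map is a contraction when every task is smooth and strongly convex and the learning rate is small. This can fail for non-convex tasks (see Remark 3). When only the sum is strongly convex, the usual method is to estimate the mean of the iterates and their disagreement separately. Yuan *et al.* [5] did so for convex tasks. Choi and Kim [6] allowed non-convex tasks: they derived two coupled inequalities, proved boundedness by induction, and substituted the bound back.

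The most economical form of this method known to us is that of Ren *et al.* [7], stated for convex tasks and symmetric weights. It combines the spectral gap of the weights with the contraction estimate for centralized gradient descent, and then diagonalizes a $2\times2$ comparison system. The works [5]–[7] concern the variant in which gradients are not averaged, so their arguments must be adapted to give the theorem of [2].

TABLE I: Ingredients of related convergence proofs

| Reference | Individual tasks | Main ideas |
|---|---|---|
| [4] | Strongly convex | Global contraction and its fixed point |
| [5] | Convex | Bounded gradients, bounded disagreement, inexact descent of the mean |
| [6] | Possibly non-convex | Two coupled recursions and a boundedness induction |
| [7] | Convex | Two coupled recursions and diagonalization |
| This paper | Possibly non-convex | Compactness and one scalar recursion |

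In this paper, we follow a single quantity, the distance from the iterates to the optimum of the first task. Two earlier ideas lie behind the argument, besides the contraction viewpoint of [4]. The first is that mixing compensates for missing curvature away from consensus. It appears for penalized objectives in Shi *et al.* [8, Proposition 3.6] and, for non-convex quadratics, in Choi [9, Theorem 2.1]. The second is the familiar compactness proof of the Finsler–Debreu lemma on quadratic forms [10], [11]. We apply this kind of argument directly to the nonlinear DGD map. No result of these works is used in our proofs. Our contributions are the following.

- We prove [2, Theorem 1] in full from one contraction lemma, whose proof needs no case distinction and no computation of thresholds.
- We assume only that the tasks have minimizers, Lipschitz gradients and a strongly convex sum, and that the transfer matrix $\mathcal A$ is doubly stochastic with $\mathcal A^T\mathcal A$ irreducible. For small learning rates, the bound holds from every initial value and has better constants than that of [2].

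Section II recalls DGD. Section III states and proves the theorem. Section IV, which the proof does not need, gives an explicit learning rate, and Section V concludes. The notation is collected in Table II.

TABLE II: Notation

| Symbol | Meaning |
|---|---|
| $\mathbf 1_n$ | All-ones vector in $\mathbb R^n$ |
| $x_i^T$ | Row $i$ of $X\in\mathbb R^{n\times d}$ |
| $\langle\cdot,\cdot\rangle$, $\lVert\cdot\rVert$ | Euclidean inner product and norm (Frobenius for matrices) |
| $\lVert\cdot\rVert_2$ | Largest singular value (Section IV only) |

## II. PRELIMINARIES

### A. Diffusion gradient descent

Consider $n$ differentiable tasks $f_1,\dots,f_n:\mathbb R^d\to\mathbb R$, and write $f^{glob}=\sum_{i=1}^n f_i$. Given a learning rate $\eta>0$ and a transfer matrix $\mathcal A=\{a_{ij}\}\in\mathbb R^{n\times n}$, DGD updates the candidate solution of task $i$ by

$$\theta_{t+1,i}=\sum_{j=1}^n a_{ij}\big(\theta_{t,j}-\eta\nabla f_j(\theta_{t,j})\big).\tag{1}$$

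### B. Matrix form

Let $\Theta_t\in\mathbb R^{n\times d}$ have rows $\theta_{t,i}^T$, and let $G(X)$ have rows $\nabla f_i(x_i)^T$. Then (1) reads

$$\Theta_{t+1}=T_\eta(\Theta_t),\qquad T_\eta(X)=\mathcal A\big(X-\eta G(X)\big).$$

## III. CONVERGENCE PROOF OF DGD

### A. Convergence of DGD

We need two definitions and three assumptions.

**Definition 1.** *A matrix in $\mathbb R^{n\times d}$ is consensual if all its rows are equal.*

**Definition 2.** *A non-negative square matrix $\{b_{ij}\}$ is irreducible if every index can be reached from every other by steps $i\to j$ with $b_{ij}>0$.*

**Assumption 1.** *Each $f_i$ has a global minimizer $\theta_i^*$, and each $\nabla f_i$ is $\ell$-Lipschitz.*

**Assumption 2.** *For some $\xi>0$ and all $x,y\in\mathbb R^d$,*

$$\langle x-y,\nabla f^{glob}(x)-\nabla f^{glob}(y)\rangle\ge\xi\|x-y\|^2.$$

**Assumption 3.** *$\mathcal A$ is doubly stochastic, and $\mathcal A^T\mathcal A$ is irreducible.*

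**Remark 1.** *The hypotheses of [2, Theorem 1] imply these assumptions. The minimizers are part of that statement. Its condition $\nabla^2f^{glob}\ge\xi I_d$ gives Assumption 2 by the mean value theorem applied to $s\mapsto\langle x-y,\nabla f^{glob}(y+s(x-y))\rangle$.*

Let $\Theta^*$ have rows $(\theta_i^*)^T$, and define

$$\widehat\Theta_t=\Theta_t-\Theta^*,\qquad D=\Big(\sum_{i=2}^n\|\theta_1^*-\theta_i^*\|^2\Big)^{1/2},\qquad R=\Big(\sum_{i=1}^n\|\theta_{0,i}-\theta_1^*\|^2\Big)^{1/2}.$$

**Theorem 1.** *Let Assumptions 1–3 hold. Then there exists $\eta^*>0$ such that, for all $\eta\in(0,\eta^*)$, all initial values and all $t\ge0$,*

$$\|\widehat\Theta_t\|\le\Big(\frac{2n\ell}{\xi}+1\Big)D+\Big(1-\frac{\eta\xi}{2n}\Big)^tR.\tag{2}$$

*Moreover, the conclusion of [2, Theorem 1] holds:*

$$\sum_{i=1}^n\big(f_i(\theta_{t,i})-f_i(\theta_i^*)\big)\le\ell\|\widehat\Theta_t\|^2\le2\Big(\frac{50^2n^2\ell^2}{\xi^2}+1\Big)\ell D^2+2\Big(1-\frac{\eta\xi}{16n}\Big)^t\ell R^2.\tag{3}$$

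### B. Proof of the theorem

Put $\mu=\xi/n$. Since $\nabla f^{glob}$ is $n\ell$-Lipschitz, we have $\mu\le\ell$. Our reference point is the consensual matrix $Y=\mathbf 1_n(\theta_1^*)^T$, which satisfies

$$\mathcal AY=Y,\qquad\|Y-\Theta^*\|=D,\qquad\|\Theta_0-Y\|=R.$$

In matrix form, the three assumptions give three facts.

- **(F1)** $G$ is $\ell$-Lipschitz, and $G(\Theta^*)=0$.
- **(F2)** $\langle W,G(Y+W)-G(Y)\rangle\ge\mu\|W\|^2$ for every consensual $W$.
- **(F3)** $\|\mathcal AX\|\le\|X\|$, with equality only if $X$ is consensual.

Fact (F1) holds row by row. For $W=\mathbf 1_nw^T$ we have $\|W\|^2=n\|w\|^2$, so (F2) is Assumption 2 with $x=\theta_1^*+w$ and $y=\theta_1^*$. For (F3), the matrix $\{b_{ij}\}=\mathcal A^T\mathcal A$ is symmetric and non-negative with unit row sums. This gives the standard identity

$$\|X\|^2-\|\mathcal AX\|^2=\frac12\sum_{i,j}b_{ij}\|x_i-x_j\|^2.$$

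By irreducibility, the right side vanishes only when all rows agree.

**Lemma 1.** *Under Assumptions 1–3, there exists $\eta^*>0$ such that, for all $\eta\in(0,\eta^*)$ and all $X\in\mathbb R^{n\times d}$,*

$$\|T_\eta(X)-T_\eta(Y)\|\le\Big(1-\frac{\eta\mu}{2}\Big)\|X-Y\|.\tag{4}$$

*Proof.* Otherwise (4) fails for a sequence $\eta_k\to0$ in $(0,1/\mu)$ and points $X_k=Y+r_kU_k$, where $r_k>0$ and $\|U_k\|=1$. After passing to a subsequence, $U_k\to W$ with $\|W\|=1$. The rescaled maps

$$g_k(Z)=\frac{G(Y+r_kZ)-G(Y)}{r_k}$$

are $\ell$-Lipschitz and vanish at $0$, so $\|g_k(U_k)\|\le\ell$. The failure of (4), followed by (F3), gives

$$1-\frac{\eta_k\mu}{2}<\big\|\mathcal A\big(U_k-\eta_kg_k(U_k)\big)\big\|\le\|U_k-\eta_kg_k(U_k)\|.\tag{5}$$

Letting $k\to\infty$ in the first inequality yields $\|\mathcal AW\|\ge1$, so $W$ is consensual by (F3). Squaring the outer terms of (5) yields

$$\langle U_k,g_k(U_k)\rangle\le\frac\mu2+\frac{\eta_k\ell^2}{2}.$$

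Now apply (F2) to $r_kW$, and replace $W$ by $U_k$ in each factor of the inner product. Each replacement costs at most $\ell\|U_k-W\|$, so

$$\mu\le\langle W,g_k(W)\rangle\le\langle U_k,g_k(U_k)\rangle+2\ell\|U_k-W\|\le\frac\mu2+o(1).$$

This contradicts $\mu>0$. ∎

*Proof of Theorem 1.* Take $\eta^*$ from Lemma 1 and put $q=1-\eta\mu/2$, which is non-negative by (4). By (F3) and (F1),

$$\|T_\eta(Y)-Y\|=\eta\|\mathcal AG(Y)\|\le\eta\|G(Y)-G(\Theta^*)\|\le\eta\ell D.$$

Together with (4), this gives

$$\|\Theta_{t+1}-Y\|\le q\|\Theta_t-Y\|+\eta\ell D.$$

Summing the geometric series, we get $\|\Theta_t-Y\|\le q^tR+2\ell D/\mu$. Adding $\|Y-\Theta^*\|=D$ proves (2).

Since $\mu\le\ell$, squaring (2) gives

$$\|\widehat\Theta_t\|^2\le2\Big(\frac{3\ell}{\mu}\Big)^2D^2+2q^{2t}R^2.$$

This implies the second inequality of (3), because $3\le50$ and $q^2\le q\le1-\eta\mu/16$. For the first inequality, note that $\|\nabla f_i\|\le\ell\|\theta_{t,i}-\theta_i^*\|$ on the segment from $\theta_i^*$ to $\theta_{t,i}$. The mean value theorem gives $f_i(\theta_{t,i})-f_i(\theta_i^*)\le\ell\|\theta_{t,i}-\theta_i^*\|^2$, and we sum over $i$. ∎

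**Remark 2.** *(Interpretability) The transfer step shortens every error except those shared by all tasks. Along a shared error, the gradients add up to the gradient of $f^{glob}$, and a small gradient step shortens it. Compactness is applied only to the directions $U_k$. The lengths $r_k$ are unrestricted, because rescaling preserves both $\ell$ and $\mu$. This is why no preliminary bound on the iterates is needed.*

**Remark 3.** *(Choice of the reference point) In (4), $Y$ cannot be replaced by an arbitrary matrix. Take $n=2$, $d=1$, any $\mathcal A$ satisfying Assumption 3, and*

$$f_1(\theta)=\tfrac12\theta^2+2\sin\theta,\qquad f_2(\theta)=\tfrac12\theta^2-2\sin\theta.$$

*Assumptions 1 and 2 hold with $\ell=3$ and $\xi=2$. At $(\pi/2,-\pi/2)^T$, the Jacobian of $T_\eta$ is $(1+\eta)\mathcal A$, which stretches $\mathbf 1_2$ by the factor $1+\eta$. Thus $T_\eta$ is not a contraction for any $\eta>0$ in any norm.*

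## IV. AN EXPLICIT LEARNING RATE

Like [2, Theorem 1], Theorem 1 asserts only that $\eta^*$ exists. To obtain a value, one can replace compactness by the usual decomposition into mean and disagreement [6]–[8].

Let $J=\mathbf 1_n\mathbf 1_n^T/n$ and $\gamma=1-\|\mathcal A-J\|_2^2$. For non-zero $x\in\mathbb R^n$ we have $(\mathcal A-J)x=\mathcal A(x-Jx)$, where $x-Jx$ is either zero or not consensual. Hence $\|(\mathcal A-J)x\|<\|x\|$ by (F3) with $d=1$, and so $0<\gamma\le1$.

**Proposition 1.** *Under Assumptions 1–3, Lemma 1 and Theorem 1 hold with*

$$\eta^*=\frac{\gamma\xi}{10n\ell^2}.$$

*Proof.* Write $g(Z)=G(Y+Z)-G(Y)$, and put $U=X-Y$, $W=JU$, $r=\|U\|$ and $b=\|U-W\|$. Then $W$ is consensual and $\|W\|^2=r^2-b^2$. The two terms of $\mathcal AU=W+(\mathcal A-J)(U-W)$ are orthogonal, because $J(\mathcal A-J)=0$. Therefore $\|\mathcal AU\|^2\le r^2-\gamma b^2$.

Using $\mathcal A^T\mathcal AW=W$, facts (F1)–(F3), and $\mu b\le\ell r$, we obtain

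$$\begin{aligned}\langle\mathcal AU,\mathcal Ag(U)\rangle&=\langle W,g(W)\rangle+\langle W,g(U)-g(W)\rangle+\langle\mathcal A(U-W),\mathcal Ag(U)\rangle\\&\ge\mu(r^2-b^2)-2\ell rb\ \ge\ \mu r^2-3\ell rb.\end{aligned}$$

Since $6\eta\ell rb-\gamma b^2\le9\eta^2\ell^2r^2/\gamma$, it follows that

$$\begin{aligned}\|T_\eta(X)-T_\eta(Y)\|^2&=\|\mathcal AU-\eta\mathcal Ag(U)\|^2\\&\le(1-2\eta\mu+\eta^2\ell^2)r^2+6\eta\ell rb-\gamma b^2\\&\le\Big(1-2\eta\mu+\frac{10\eta^2\ell^2}{\gamma}\Big)r^2.\end{aligned}$$

For $\eta<\gamma\mu/(10\ell^2)$ we have $\eta\mu<1$, and the last expression is at most $(1-\eta\mu)r^2\le(1-\eta\mu/2)^2r^2$. This is (4), the only property of $\eta^*$ used in the proof of Theorem 1. ∎

## V. CONCLUSIONS

We have proved the convergence theorem of [2] from one contraction inequality at a consensual point and one geometric series. The argument applies at small learning rates to tasks with minimizers, Lipschitz gradients and a strongly convex sum, whenever $\mathcal A$ is doubly stochastic and $\mathcal A^T\mathcal A$ is irreducible. In the bound on the squared error, the constant $50$ becomes $3$, and the factor $1-\eta\xi/(16n)$ becomes $(1-\eta\xi/(2n))^2$.

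Like the original theorem, the result concerns exact gradients, a fixed transfer matrix, and the distance to the optimums of the individual tasks. We have not treated the time-varying extension indicated in [2, Remark 4], nor the $O(\eta)$ distance to the minimizer of $f^{glob}$ that the longer analyses [5], [7] obtain for their iteration.

## REFERENCES

[1] A. Gupta, Y.-S. Ong, and L. Feng, "Multifactorial evolution: Toward evolutionary multitasking," *IEEE Transactions on Evolutionary Computation*, vol. 20, no. 3, pp. 343–357, 2016.

[2] Z. Liu, G. Li, H. Zhang, Z. Liang, and Z. Zhu, "Multifactorial evolutionary algorithm based on diffusion gradient descent," manuscript version, to which the theorem and remark numbers refer.

[3] F. S. Cattivelli and A. H. Sayed, "Diffusion LMS strategies for distributed estimation," *IEEE Transactions on Signal Processing*, vol. 58, no. 3, pp. 1035–1048, 2010.

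[4] E. G. Larsson and N. Michelusi, "Unified analysis of decentralized gradient descent: A contraction mapping framework," *arXiv preprint arXiv:2503.14353*, 2025.

[5] K. Yuan, Q. Ling, and W. Yin, "On the convergence of decentralized gradient descent," *SIAM Journal on Optimization*, vol. 26, no. 3, pp. 1835–1854, 2016.

[6] W. Choi and J. Kim, "On the convergence of decentralized gradient descent with diminishing stepsize, revisited," *arXiv preprint arXiv:2203.09079*, 2022.

[7] S. Ren, N. Michelusi, and E. G. Larsson, "Budget-constrained multi-consensus decentralized gradient descent," *arXiv preprint arXiv:2610.08508*, 2026.

[8] W. Shi, Q. Ling, G. Wu, and W. Yin, "EXTRA: An exact first-order algorithm for decentralized consensus optimization," *SIAM Journal on Optimization*, vol. 25, no. 2, pp. 944–966, 2015.

[9] W. Choi, "A tight bound on the stepsize of the decentralized gradient descent," *arXiv preprint arXiv:2303.05755*, 2023.

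[10] P. Finsler, "Über das Vorkommen definiter und semidefiniter Formen in Scharen quadratischer Formen," *Commentarii Mathematici Helvetici*, vol. 9, pp. 188–192, 1936/37.

[11] G. Debreu, "Definite and semidefinite quadratic forms," *Econometrica*, vol. 20, no. 2, pp. 295–300, 1952.
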